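# A Direct Proof of the Bi-criterion Guarantee for Constrained Submodular Groupings

Claude

*Autonomous unpublished manuscript*

## Abstract

Cotter et al. (2018) show that bisection over truncated submodular objectives finds a feasible grouping in which a constant fraction of the scores reach a nearly constant fraction of the max-min optimum. We prove their theorem directly, in three displayed lines. Rather than count the scores above a threshold, we sort them and bound a single one. The same calculation bounds the total of the lowest scores, which the original statement does not imply. A two-element example shows that the guaranteed number of scores is exact for every choice of the parameters $m$, $\alpha$ and $\gamma$.

## 1. Introduction

Submodular maximization is a standard tool in machine learning, with uses ranging from the spread of influence (Kempe et al., 2003) to summarization (Lin & Bilmes, 2011). Often one solution must serve several objectives at once, as in sensor placement (Krause et al., 2008), data partitioning (Wei et al., 2015) and the design of ensembles (Cotter et al., 2018).

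This paper concerns the main theorem of the last of these works. For a function $f$ on the subsets of a finite set $V^\times$, the *gain* of $v \notin S$ is $f(v|S) \triangleq f(S\cup\{v\})-f(S)$. We call $f$ *monotone* if its gains are non-negative, and *submodular* if they do not increase as $S$ grows. A set is *feasible* if it is independent in each of $k$ given matroids on $V^\times$. We write $\mathcal F^\times$ for the family of feasible sets, which contains $\emptyset$.

Sections 1.1 and 1.2 give the objective and relate it to groupings. Section 2 reviews earlier analyses, and Section 3 explains ours. Section 4 states the algorithm and its guarantee, and Section 5 examines extremal examples. Appendix A contains the proofs, which use no outside results.

### 1.1. Contributions and Objectives

We are given non-negative monotone submodular functions $f_1^\times,\dots,f_m^\times$, all bounded above by $\eta$. We call their values on a set its *scores*. The objective and its optimum are

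$$F^\times(S) \triangleq \min_{i\in[m]} f_i^\times(S), \qquad \mathrm{OPT} \triangleq \max_{S\in\mathcal F^\times}F^\times(S). \tag{1}$$

Our **main contribution** is a short, direct proof of Theorem 1 of Cotter et al. (2018), including its ceiling and its strict inequality. A **second contribution**, obtained from the same calculation, is a bound on sums of scores (Corollary 1). A **third contribution** is an example showing that the theorem is tight (Lemma 2).

### 1.2. Applications

The grouping objective of Cotter et al. (2018, Eq. (5)) has two average terms and two robust terms, and their theorem treats the case in which one robust term is present. The objective is then $\lambda\min_i h_i(S)+H(S)$, where $H$ collects the average terms and $i$ ranges over blocks or over pairs of blocks. Setting $f_i^\times=\lambda h_i+H$ gives Eq. (1), with $m$ the number of terms in the minimum. This rewriting is standard (see, e.g., Iyer, 2019). Partitioning, packing, covering and block constraints enter only through $\mathcal F^\times$.

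## 2. Previous Work

Truncating the objectives at a common level, averaging them, and bisecting on the level is the Saturate method of Krause et al. (2008). They satisfy every objective by relaxing a cardinality constraint. Torrico et al. (2017) treat matroid constraints by returning a union of several feasible sets. Wei et al. (2015) keep the solution feasible and give up on some of the objectives. From an $\alpha$-approximate welfare solver, they obtain a partition in which an $\alpha-\delta$ fraction of the blocks attain a factor $\delta/(1-\alpha+\delta)$, for any $0<\delta<\alpha$. Powers et al. (2016) give a guarantee of the same kind for constrained robust maximization. Cotter et al. (2018) extend the guarantee of Wei et al. to interacting groupings, and state that their proof follows that of Wei et al. (2015, Theorem 11).

That argument is the closest to ours. As we recall it, it proceeds by contradiction twice. It first rules out an optimum above the final search interval. It then fixes the trade-off parameter, labels blocks good or bad, and shows that too few good blocks would violate the acceptance test. The appendices containing these proofs were not available to us, so this description is from memory.

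We use the same two facts, namely that rejected levels exceed the optimum and that the output passed the acceptance test. What we simplify is the deduction: (i) each fact is used in one forward chain of inequalities; (ii) no set of good indices is defined or counted; and (iii) the trade-off parameter enters only at the end, to select a rank.

## 3. Approach

For a *level* $c\ge0$, define the truncated average

$$F_c^\times(S)\triangleq\frac1m\sum_{i=1}^m\min\{c,f_i^\times(S)\}.$$

The following standard fact is needed only to ensure that a submodular maximization routine can be applied to it.

**Lemma 1.** *The function $F_c^\times$ is non-negative, monotone and submodular.*

*Proof.* In Appendix A. □

Our analysis rests on the fact that a minimum is at most either of its arguments. Sort the scores of $S$ as $x_1\ge\dots\ge x_m$. Choosing the argument $c$ in the first $j$ terms, and the score in the others, gives

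$$mF_c^\times(S)\le jc+x_{j+1}+\dots+x_m.$$

A lower bound on $F_c^\times(S)$ is therefore a lower bound on $x_{j+1}$, and hence on each of the $j+1$ largest scores.

The inequality itself is classical. It underlies the link between truncated sums and sorted partial sums in majorization theory (Marshall & Olkin, 1979), and the resulting bound on $x_{j+1}$ is the quantile form of the reverse Markov inequality.

## 4. Algorithm and Guarantee

**Algorithm 1** The bisection procedure of Cotter et al. (2018). CALLBACK runs in polynomial time and returns a feasible set whose value is at least $\alpha\in(0,1]$ times the maximum over $\mathcal F^\times$.

1. Set $c_{\min}=0$, $c_{\max}=\eta$ and $S=\emptyset$.
2. While $c_{\max}-c_{\min}>\epsilon$:
   - Set $b=(c_{\min}+c_{\max})/2$, and obtain $S_b$ by running CALLBACK on $F_b^\times$.
   - If $F_b^\times(S_b)<\alpha b$, *reject* $b$ by setting $c_{\max}=b$.
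   - Otherwise, *accept* $b$ by setting $c_{\min}=b$ and $S=S_b$.
3. Return $S$.

We have corrected a sign misprint in the published midpoint. We also take $0<\epsilon<\eta$, which says only that the loop is entered. Section 5.2 justifies the correction and settles the remaining case $\eta\le\epsilon$.

**Theorem 1** (Cotter et al., 2018). *Algorithm 1 calls CALLBACK $\lceil\log_2(\eta/\epsilon)\rceil$ times. Each call uses polynomially many evaluations of a truncated average, and each of these evaluates every $f_i^\times$ once. The output $S$ is feasible, and for every $\gamma\in(0,\alpha)$, at least*

$$r\triangleq\left\lceil\frac{m(\alpha-\gamma)}{1-\gamma}\right\rceil$$

*indices $i\in[m]$ satisfy $f_i^\times(S)>\gamma(\mathrm{OPT}-\epsilon)$.*

*Proof.* We bound the $r$th largest score as in Section 3. The full argument is in Appendix A. □

Stopping the calculation one step earlier gives more information.

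**Corollary 1.** *Let $x_1\ge\dots\ge x_m$ be the scores of the output. For every integer $0\le j<\alpha m$,*

$$x_{j+1}+\dots+x_m\ge(\alpha m-j)(\mathrm{OPT}-\epsilon).$$

*Proof.* In Appendix A. □

This does not follow from the conclusion of Theorem 1. When $m=2$, $\alpha=3/4$ and $\mathrm{OPT}-\epsilon=1$, the scores $(3/4,1/2)$ satisfy that conclusion for every $\gamma$, whereas the corollary requires a total of at least $3/2$.

## 5. Case Study

### 5.1. Tightness

An instance with two elements shows that the count in Theorem 1 cannot be raised.

**Lemma 2.** *Let $m\ge1$, $0<\gamma<\alpha\le1$, and $\epsilon=2^{-T}$ for an integer $T\ge1$. There are an instance with $\mathrm{OPT}=\eta=1$ and a valid CALLBACK for which exactly $r$ scores of the output exceed $\gamma(\mathrm{OPT}-\epsilon)$.*

*Proof.* In Appendix A. □

### 5.2. The Published Statement

**The midpoint:** The published pseudocode tests the level $(c_{\max}-c_{\min})/2$. Read literally, it need not terminate. If $m=1$, $f_1^\times\equiv1$, $\eta=1$ and $\epsilon<1/2$, then every tested level is at most $1/2$ and is accepted. The interval therefore never becomes shorter than $1/2$.

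**An empty loop:** If $\eta\le\epsilon$, the algorithm makes no calls and returns $\emptyset$, so a negative value of the call count must be read as zero. If also $\mathrm{OPT}<\epsilon$, the guarantee holds because $\gamma(\mathrm{OPT}-\epsilon)$ is negative. The only other possibility is $\mathrm{OPT}=\eta=\epsilon$, where the published strict inequality can fail. For example, take $m=1$, $f_1^\times(S)=|S|$ on one unconstrained element, and $\eta=\epsilon=1$.

### 5.3. Discussion

The earlier argument is already elementary, and ours is a more economical deduction from the same facts rather than a new method. Without the earlier appendices, we cannot measure the saving line by line.

Sorting does explain the form of the guarantee. The score of rank $j+1$ is guaranteed the factor $(\alpha m-j)/(m-j)$ whenever this is positive, and the ceiling in Theorem 1 is the number of ranks whose factor exceeds $\gamma$. Submodularity and the matroid axioms serve only to supply CALLBACK. Given such a routine, the proof applies to any bounded non-negative scores and any feasible family containing $\emptyset$.

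## A. Proofs

**Proof of Lemma 1.** For a monotone submodular $f$, the gain of $v$ at $S$ under $\min\{c,f\}$ is

$$\min\bigl\{f(v|S),\ \max\{0,c-f(S)\}\bigr\}.$$

Both arguments are non-negative and non-increasing in $S$, so the same is true of their minimum, and of an average of such minima. Non-negativity of $F_c^\times$ is immediate. □

**Proof of Theorem 1.** Each call halves an interval of initial length $\eta$, which gives the number of calls. The evaluation counts follow from the assumption on CALLBACK and the definition of the truncated average. The output is feasible because it is $\emptyset$ or was returned by CALLBACK.

Let $c$ be the final value of $c_{\min}$, let $x_1\ge\dots\ge x_m$ be the scores of the output $S$, and let $S^*$ attain $\mathrm{OPT}$. Every rejected level $b$ exceeds $\mathrm{OPT}$, because

$$\alpha\min\{b,\mathrm{OPT}\}\le\alpha F_b^\times(S^*)\le F_b^\times(S_b)<\alpha b. \tag{2}$$

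Since also $\eta\ge\mathrm{OPT}$, we end with $c\ge c_{\max}-\epsilon\ge\mathrm{OPT}-\epsilon$, strictly so if any level was rejected.

The pair $(c,S)$ either passed the acceptance test or is the initial pair $(0,\emptyset)$, which satisfies it trivially. Hence, for every integer $0\le j<m$,

$$\alpha mc\le\sum_{i=1}^m\min\{c,x_i\}\le jc+\sum_{i>j}x_i\le jc+(m-j)\,x_{j+1}. \tag{3}$$

Take $j=r-1$. Then $0\le j<m(\alpha-\gamma)/(1-\gamma)\le m$, and the strict inequality rearranges to $\alpha m-j>\gamma(m-j)$. Thus

$$x_r\ \ge\ \frac{\alpha m-j}{m-j}\,c\ \ge\ \gamma c\ \ge\ \gamma(\mathrm{OPT}-\epsilon). \tag{4}$$

If the first tested level was accepted, then $c>0$ and the second inequality is strict. If it was rejected, the third is strict. So $x_1,\dots,x_r$ all exceed $\gamma(\mathrm{OPT}-\epsilon)$. □

**Proof of Corollary 1.** Omit the last inequality of Eq. (3), subtract $jc$, and use $\alpha m-j>0$ together with $c\ge\mathrm{OPT}-\epsilon$. □

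**Proof of Lemma 2.** Let $V^\times=\{u,v\}$, with the sets of size at most one feasible. Put $w_i(u)=1$ for all $i$. Put $w_i(v)=1$ for $i\le r$, and $w_i(v)=\gamma(1-\epsilon)$ for $i>r$. The functions $f_i^\times(S)=\max_{e\in S}w_i(e)$, with $f_i^\times(\emptyset)=0$, are monotone and submodular, and we have $\mathrm{OPT}=\eta=1$.

Let CALLBACK return $\{v\}$ whenever this is an $\alpha$-approximation, and an exact maximizer otherwise. Every tested level $b$ is a multiple of $\epsilon$ below $1$, so $b\le1-\epsilon$ and

$$mF_b^\times(\{v\})\ge rb+(m-r)\gamma b\ge\alpha mb.$$

Since $F_b^\times\le b$ everywhere, CALLBACK returns $\{v\}$ and the level is accepted. The output is therefore $\{v\}$, which has exactly $r$ scores above $\gamma(1-\epsilon)$. □
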